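# Low-Complexity Linear-Programming Decoding Without Softening: What Girth Guarantees for the Midpoint Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vontobel and Koetter proposed coordinate ascent on the dual problem as a cheap way to perform linear-programming (LP) decoding. We study the unsoftened algorithm on the binary symmetric channel, with midpoint updates, zero initialization, and a cyclic schedule of bounded depth. If all column weights are at least three and the girth is $g$, it corrects $2^{\Omega(g)}$ errors. Girth $C\log\log n$ gives it a positive noise threshold, and it then finds an optimality certificate in $O(\log n)$ sweeps with high probability. Both dependences on the girth are optimal up to constants. Using some checks of weight two, we construct asymptotically good codes, and schedules for them, on which LP decoding corrects a constant fraction of errors but $2^{O(g)}$ errors make the algorithm fail forever. Eight errors suffice if no girth is prescribed. We also construct codes and schedules of girth $\Omega(\log\log n)$ on which LP decoding has a positive threshold and the algorithm has threshold zero.

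## I. Introduction

The LP decoder of Feldman, Wainwright, and Karger [2] comes with strong guarantees, but it requires an LP solver. Vontobel and Koetter [1] observed that coordinate ascent on the dual LP costs about as much per sweep as the min-sum algorithm. They proved convergence when minima are replaced by soft minima. For the unsoftened algorithm they gave a simulation and a convergence conjecture.

Later guarantees also rely on softening. Burshtein [3] (see also [4]) approximates the LP optimum in linear time and, with a second decoding stage, corrects a constant fraction of errors. Lee et al. [5] prove recovery guarantees for smoothed message passing. The unsoftened midpoint rule is a form of max-sum diffusion, which is known to have suboptimal fixed points [6]. Voráček and Werner [7] showed that max-sum diffusion converges to a fixed point, but this does not say when the transmitted codeword is found.

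For the LP decoder itself, large girth gives exponentially many correctable errors [2] and a doubly exponentially small error probability [8], [9]. These proofs do not show that coordinate ascent finds a certificate. We are not aware of an earlier threshold result for the unsoftened algorithm.

Under the assumptions stated in the abstract, we prove two things.

- The midpoint rule achieves guarantees of the same form, with no softening and no second stage (Theorem 6 and Corollary 7).
- Girth guarantees nothing more, even on codes where LP decoding is far stronger (Theorems 10 and 11).

Sec. II defines the decoder, and Sec. III compares it with a monotone recursion. Sec. IV contains the guarantees and Sec. V the examples. Sec. VI lists what remains open. All proofs are in the appendix.

We use the following notation. A Tanner graph has $n$ variable nodes $i$, check nodes $j$, edge set $E$, and girth at least $g$. Unless stated otherwise, variable degrees are at least $3$ and check degrees are at least $2$. The even-weight words on the neighbors of $j$ form the set $\mathcal B_j$. Two edges are adjacent if they share a node; distances between edges and connectedness of edge sets refer to this adjacency.

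A *schedule of depth* $\chi$ is an ordered partition of $E$ into $\chi$ matchings, called *rounds*. A *sweep* goes through the rounds in order. All degrees are then at most $\chi$, and by König's theorem every Tanner graph of maximum degree $\chi$ has such a schedule.

The channel is the binary symmetric channel BSC($p$). The algorithm commutes with positive scaling and with the sign changes induced by a codeword. We therefore assume that the all-zeros word was sent, and put $\lambda_i=-1$ at the errors and $\lambda_i=1$ elsewhere.

## II. The Midpoint Decoder

After elimination of the auxiliary variables, the dual LP of [1] reads as follows.

> **DLP:** maximize over $u\in\mathbb R^E$
> $$D(u)=\sum_i\min(0,r_i)+\sum_j\min_{b\in\mathcal B_j}\langle u_j,b\rangle,\qquad r_i=\lambda_i-\sum_j u_{ij}.$$

Here $u_j$ collects the entries on the edges of $j$. Define
$$m_{ij}=\min_{b\in\mathcal B_j,\,b_i=1}\langle u_j,b\rangle-\min_{b\in\mathcal B_j,\,b_i=0}\langle u_j,b\rangle
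=u_{ij}+\prod_{i'\ne i}\operatorname{sgn}(u_{i'j})\cdot\min_{i'\ne i}|u_{i'j}|. \tag{1}$$

**Definition 1.** The *midpoint decoder* starts from $u=0$ and repeats sweeps. On the edge $(i,j)$ it performs
$$u_{ij}\leftarrow u_{ij}+\tfrac12(r_i-m_{ij}),$$
which replaces both $r_i$ and $m_{ij}$ by their average. It *succeeds* when $D(u)=0$ and all $r_i>0$. It *fails forever* if some $r_i$ is negative at all times. □

This update is the zero-temperature limit of the update in [1, Lemma 3]. It selects the midpoint of the interval in [1, Lemma 5]. Success is a certificate: it implies $\langle\lambda,x\rangle\ge\sum_i r_ix_i$ on the fundamental polytope, so the transmitted word is the unique LP optimum.

The *deficit* of a node is the negative of its term in $D$. Deficits are non-negative. Initially each error has deficit $1$ and every other node has deficit $0$.

Consider an update that meets the values $r=r_i$ and $m=m_{ij}$. Its *reliability* $z$ and its *gain* $\gamma$ are
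$$z=\tfrac12|r+m|,\qquad \gamma=\tfrac12(|r|+|m|)-z. \tag{2}$$
The two affected terms of $D$ add up to $\min(0,r)+\min(0,m)$ plus a constant. Hence the update lowers the sum of the two deficits by exactly $\gamma\geq 0$.

We call the update *active* if $rm\le0$ and at least one endpoint has positive deficit just before it. An active update has $\gamma=\min(|r|,|m|)$, and every other update has $\gamma=0$. In an inactive update, either both deficits stay zero, or $r$ and $m$ keep their common strict sign. This gives the following property.

> **(P)** An inactive update changes neither the set of nodes with positive deficit nor the set of minimizing words at a check with positive deficit.

## III. A Comparison Recursion

The decoder is not monotone in $u$. We shall bound its reliabilities by a recursion that is monotone. In Secs. III and IV and their proofs, all constants are positive and depend only on $\chi$. An unindexed $C$ may change from line to line.

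For $e=(i,j)$, let $\pi e$ be the edge that precedes $e$ in the cyclic update order at $i$. Let $\partial e$ be the set of the other edges at $j$. Write $z^t(e)$ and $\gamma^t(e)$ for the values in sweep $t$. Without a superscript, such symbols refer to the most recent update.

**Lemma 2.** From the second sweep on, just before the update of $e=(i,j)$,
$$|r_i|=z(\pi e),\qquad |m_{ij}|\ge\min_{e'\in\partial e}z(e')-\sum_{e'\in\partial e}\gamma(e').$$

*Proof:* See Appendix A. □

For $f:E\to\mathbb R$, obtain $\mathsf Ff$ by going through one sweep and overwriting
$$f(e)\leftarrow\tfrac12f(\pi e)+\tfrac12\max_{e'\in\partial e}f(e').$$
The operator $\mathsf F$ is monotone, subadditive, and positively homogeneous. It commutes with adding a constant. The value $\mathsf Ff(e)$ depends only on values of $f$ within distance $\chi$ of $e$.

We add a fictitious sweep $0$, in which the edges incident to errors are active with gain $1$ and all other edges are inactive with gain $0$. Let $z_0=2^{-\chi}$. For $t\ge1$ define
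$$h^t(e)=\max\Big\{z_0-z^t(e),\ \tfrac{z_0}{2}\,[e\text{ is active in sweep }t]\Big\},$$
$$f_t(e)=\min\Big\{1,\ \chi\sum_{\operatorname{dist}(e,e')\le\chi}\big(\gamma^{t-1}(e')+\gamma^t(e')\big)\Big\},$$
where $[\cdot]$ is $1$ if the statement holds and $0$ otherwise.

**Lemma 3.** For all $t\ge1$ we have $h^t\le\sum_{s=1}^t\mathsf F^{t-s}f_s$.

*Proof:* See Appendix B. □

So activity and loss of reliability must both be paid for by gains. The next lemma says that the effect of a small set of gains decays geometrically.

**Lemma 4.** There are constants $c_1,C,\nu$ with the following property. Let $0\le f\le1$, $0<\delta\le\frac12$, and $0\le\tau\le c_1g$. If $\mathsf F^\tau f>\delta$ on a set $S$ with $|S|\le2^{c_1g}$, then
$$|S|\le C\,0.996^\tau\,\delta^{-\nu}\,\|f\|_1 .$$

*Proof:* See Appendix C. □

Since $\mathsf F$ preserves constants, distant errors cannot simply be ignored. However, if they influence an edge, then some of them can be connected to that edge cheaply.

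**Lemma 5.** There are constants $c_2\le c_1$ and $C$ with the following property. Let $B\subseteq E$, $0<\delta\le\frac12$, $0\le\tau\le c_2g$, and $\mathsf F^\tau\mathbf 1_B(e)>\delta$. Then there are a set $B'\subseteq B$ and a connected set $Y\ni e$ such that
$$|B'|\ge\delta^\nu\,1.003^\tau/C,\qquad |Y|\le|B'|,$$
and every edge of $B'$ is within distance $C\log(1/\delta)$ of $Y$.

*Proof:* See Appendix D. □

## IV. What Girth Guarantees

**Theorem 6.** For every $\chi$ there are $c,\eta>0$ such that the following holds. Take a Tanner graph of girth at least $g$, with variable degrees at least $3$ and check degrees at least $2$, and any schedule of depth $\chi$. Let $N$ be an integer with $1\le N\le2^{cg}$. If every connected set of at most $N$ edges is incident to at most $\eta N$ errors, then the midpoint decoder succeeds within $N$ sweeps.

*Proof:* See Appendix E. □

**Corollary 7.** For these graphs and schedules:

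(a) The midpoint decoder corrects every pattern of at most $\eta\lfloor2^{cg}\rfloor$ errors.

(b) There is a constant $p_0>0$ such that, for $p\le p_0$ and $1\le N\le2^{cg}$, it succeeds within $N$ sweeps with probability at least $1-\chi n2^{-N}$.

*Proof:* See Appendix F. □

In particular, if $g\ge C\log\log n$, we may take $N=\lceil2\log_2n\rceil$. For $p\le p_0$ the decoder then finds and certifies the transmitted word with probability $1-O(1/n)$, using $O(n\log n)$ arithmetic operations. For logarithmic girth, its block error probability is at most $\exp(-n^{\Omega(1)})$.

## V. Codes on Which the Midpoint Decoder Fails

A *ring* on variables $v_1,\dots,v_s$, $s\geq 2$, consists of $s$ checks of weight two. Check $a$ involves $v_a$ and $v_{a+1}$, with indices modulo $s$. A *ring pass* has two rounds: the first updates the edges from $v_a$ to check $a$, and the second those from $v_{a+1}$ to check $a$.

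**Definition 8.** A *cascade* has the following parts.

- *Layers* $1,\dots,L$, with $L\ge2$. For $\ell<L$, layer $\ell$ is a ring with an even number $n_\ell$ of variables, and every second variable is a *head*. We require $n_1=4$. Layer $L$ is any disjoint union of rings.
- *Links.* For $\ell<L$, the variables of layer $\ell+1$ are partitioned into $n_\ell/2$ nonempty groups, one for each head of layer $\ell$. A link is a check on a head and the members of its group, which we call its *tails*.
- A *source* of eight variables, carrying two rings with the same cyclic order.
- Four *absorbers*. Absorber $a$ is a check on source variable $2a$ and on the variables $v_a,v_{a+1}$ of layer $1$.

A sweep updates, in this order:

1. the edges from the source to the absorbers;
2. the edges from $v_a$ to absorber $a$;
3. the edges from $v_{a+1}$ to absorber $a$;
4. the tail edges of all links;
5. the head edges of all links;
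6. all rings except the second source ring, by a ring pass;
7. the second source ring, by a ring pass.

If all groups have size at most $k$, this schedule has depth $k+8$. □

**Lemma 9.** Suppose that the errors in a cascade are exactly the eight source variables. Then, at all times, these variables have $r_i<0$ and $D(u)\le-4$. At every other variable, $r_i\to0$.

*Proof:* See Appendix G. □

The reason is that a link takes the same amount from each tail and delivers that amount only once to its head. A layer has half as many heads as variables, so the supply that reaches the source is a convergent geometric series. It is too small to correct the source, however many layers there are. Meanwhile all layers are drained.

We can attach any code with constant column weight to the end of a cascade.

**Theorem 10.** Fix $d\ge2$ and $k\ge3$. Let $G_0$ be a Tanner graph with $n_0$ variables of degree $d$ and with check degrees between $3$ and $k$. Suppose that LP decoding on $G_0$ corrects all patterns of at most $t$ errors, where $t\le n_0$. For every $g$ there are an integer $M=2^{O(g)}$, with $M=1$ if $g\le4$, and a Tanner graph $G$ with a schedule of depth $\max(k,7)+8$, such that:

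(a) $G$ has girth at least $g$, variable degrees at least $3$, and check degrees at least $2$. Its code has length $O(Mn_0)$ and dimension at least that of the code of $G_0$.

(b) LP decoding on $G$ corrects all patterns of at most $t$ errors.

(c) On some pattern of $8M$ errors, the midpoint decoder fails forever. The dual value stays at most $-4M$, and $r_i\to0$ at every correctly received position.

The implied constants depend only on $d$ and $k$.

*Proof:* See Appendix H. □

There are regular expander codes of positive rate on which LP decoding corrects a constant fraction of errors [10]. Taking these as $G_0$ gives, for each fixed $g$, an asymptotically good family on which LP decoding corrects $\Omega(n)$ errors and a constant number of errors defeats the midpoint decoder. Together with Corollary 7(a), this shows that for large fixed depth the number of errors guaranteed by girth $g$ is $2^{\Theta(g)}$.

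The girth needed for a positive threshold is also optimal up to a constant factor.

**Theorem 11.** There are $c',p_1>0$ and a sequence of Tanner graphs with $n\to\infty$, rate at least $1/4$, girth at least $c'\log\log n$, variable degrees at least $3$, check degrees at least $2$, and schedules of depth $11$, with the following property. For every fixed $0<p<p_1$, with probability tending to $1$, LP decoding returns the transmitted word and the midpoint decoder fails forever.

*Proof:* See Appendix I. □

## VI. Conclusions

On bounded-degree graphs of large girth and column weight at least three, the midpoint decoder has provably small block error probability at low noise. It does not inherit this property from the LP: the LP can correct linearly many errors where the decoder fails on eight.

Our constants are not optimized, and the threshold in Corollary 7 is far too small for numerical use. The examples use checks of weight two and a particular schedule. We do not know whether such examples exist when all checks have weight at least three, the case treated in [1, Lemma 4]. Our results also do not cover the random choice of update in [1, Conjecture 6].

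## Appendix

### A. Proof of Lemma 2

The first identity is immediate. For the second, let $b$ be a minimizing word at $j$. Index the edges at $j$ by $a$ and put $v_a=(-1)^{b_a}u_a$. Flipping an even set of positions of $b$ costs the sum of their $v_a$. Therefore
$$v_a+v_{a'}\ge0\quad(a\neq a'),\qquad |m_a|=\min_{a'\ne a}(v_a+v_{a'}). \tag{3}$$

Between two updates of $e$, each edge of $\partial e$ is updated once. Let $A$ be the set of those updated so far, and let
$$\beta_A=\min_{a\in A}z(a)-\sum_{a\in A}\gamma(a).$$
We maintain a minimizer $b$ such that
$$v_a+v_{a'}\ge\beta_A\quad\text{for all }a\in A,\ a'\ne a. \tag{4}$$
This is vacuous for $A=\emptyset$. For $A=\partial e$, (3) and (4) give the lemma.

Suppose that $x\notin A$ is updated next. Afterwards, by (3), all pairs containing $x$ have sum at least $z(x)$. If $b$ is still a minimizer, the other pair sums are unchanged and (4) persists.

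Otherwise, choose $y$ with $v_x+v_y=|m_x|$ before the update. Flipping $x$ and $y$ in $b$ gives the best word whose $x$-th bit differs from $b_x$, so it is a new minimizer. The quantity $(-1)^{b_x}m_x$ has passed from non-negative to negative. By (2), this forces $\gamma(x)=v_x+v_y$, in terms of the old values.

Among the pairs not containing $x$, only the pairs $\{a,y\}$ change. Their new sums are
$$v_a-v_y=v_a+v_x-\gamma(x).$$
If $a\in A$, this is at least $\beta_A-\gamma(x)\ge\beta_{A\cup\{x\}}$. If $y\in A$, then $\beta_A\le v_x+v_y=\gamma(x)$. In that case $\beta_{A\cup\{x\}}\le0$, and (4) follows from (3). □

### B. Proof of Lemma 3

Let $t\ge2$. At the update of $e$, put $\sigma(e)=\gamma^t(e)+\sum_{e'\in\partial e}\gamma(e')$. We claim that
$$h^t(e)\le\tfrac12h(\pi e)+\tfrac12\max_{e'\in\partial e}h(e')+\sigma(e). \tag{5}$$
By (2) and Lemma 2, the right side is at least $z_0-z^t(e)$. If the update is active, then $\gamma^t(e)=\min(|r_i|,|m_{ij}|)$. Lemma 2 then gives $z(e')\le\sigma(e)$ for some $e'\in\partial e\cup\{\pi e\}$. So the right side is at least $\frac12(z_0-\sigma(e))+\sigma(e)\ge z_0/2$. This proves (5).

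Induction over the rounds gives
$$h^t(e)\le\mathsf Fh^{t-1}(e)+\sum_{\operatorname{dist}(e,e')<\chi}\sigma(e').$$
Each gain occurs in at most $\chi$ terms of this sum. Since $h^t\le1$, we obtain $h^t\le\mathsf Fh^{t-1}+f_t$.

For $t=1$, either $f_1(e)=1$, or $e$ is at distance more than $\chi$ from all edges incident to errors. In the second case, the first update of $e$ is the same as in the error-free run. That run has no deficits, so it has no active updates and always has $m_{ij}\ge0$. Each update therefore leaves at least half of $r_i$, and $z^1(e)\ge z_0$. Thus $h^1\le f_1$. Monotonicity and subadditivity of $\mathsf F$ finish the proof. □

### C. Proof of Lemma 4

We first work on the universal covering tree, with the lifted schedule. Root it at a check node and define a function $\phi$ on the edges as follows.

- The edges at the root have $\phi=1$.
- At a variable with upward edge $e$, put $\phi(\pi e)=0.73\,\phi(e)$. Its other downward edges get $0.85\,\phi(e)$.
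- At a check with upward edge $e$, the downward edges get $0.8\,\phi(e)$.

Then every edge satisfies
$$\tfrac12\phi(\pi e)+\tfrac12\max_{\partial e}\phi\le0.99\,\phi(e). \tag{6}$$
Indeed, for the upward edge of a variable the ratio is at most $(0.73+1.25)/2$. For a downward edge it is at most $(1/0.85+0.8)/2$; here we use that the variable has degree at least $3$.

It follows that $\mathsf F\phi\le0.99\,\phi$. Rooting the tree at the check of an edge $y$ gives $\mathsf F^\tau\mathbf 1_{\{y\}}\le0.99^\tau$ everywhere.

Now fix one root and let $k=\lceil\log_{1.25}(2/\delta)\rceil$. For an edge $x$, let $j(x)$ be the $k$-th check on the way from $x$ to the root, or the root if there are fewer than $k$. Let $Q(x)$ be the set of edges below $j(x)$.

If $j(x)$ is not the root, let $e^*$ be its upward edge. Put $\psi=\phi/\phi(e^*)$ on $Q(x)$ and $\psi=1$ elsewhere. Then (6) gives $\mathsf F\psi\le\psi$. Also $\psi(x)\le0.8^k\le\delta/2$ and $f\le\psi+f\mathbf 1_{Q(x)}$. If $j(x)$ is the root, take $\psi=0$. In both cases, for $x\in S$,
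$$\delta/2<0.99^\tau\sum_{y\in Q(x),\ \operatorname{dist}(x,y)\le\chi\tau}f(y).$$

Sum this inequality over $x\in S$. For a given $y$, the node $j(x)$ must be one of the $\chi\tau+2k+1$ nearest ancestors of $y$. Each node equals $j(x)$ for at most $\chi^{2k+1}$ edges $x$. Hence, on the tree,
$$|S|\le C(\tau+1)\,0.99^\tau\,\delta^{-\nu}\|f\|_1. \tag{7}$$

We transfer (7) to the Tanner graph by the standard ball-growing argument [11]. The case $\tau=0$ is Markov's inequality, so let $\tau\ge1$ and $R=\chi\tau$. Pick an edge of $S$, and let $S_a$ be the set of remaining edges of $S$ within distance $2Ra$ of it. Take the least $a\ge0$ with $|S_{a+1}|\le1.005^\tau|S_a|$. Keep $S_a$ as a group, remove $S_{a+1}$ from $S$, and repeat.

The groups contain at least $1.005^{-\tau}|S|$ edges in total, and their $R$-neighborhoods are disjoint. Minimality of $a$ gives $1.005^{\tau a}\le2^{c_1g}$. For small $c_1$ we therefore have $2Ra+R\le g/8$, so each group and its $R$-neighborhood lift isomorphically to the tree.

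Apply (7) to each group, with $f$ restricted to its neighborhood, and add the results. The lemma follows because $0.99\cdot1.005<0.996$. □

### D. Proof of Lemma 5

For $\tau=0$, take $Y=B'=\{e\}$. Let $\tau\geq1$ and $\theta_\ell=\delta\ell/(\ell+1)$. Put $S_\tau=\{e\}$ and, going downwards,
$$S_{\ell-1}=\{x:\operatorname{dist}(x,S_\ell)\le\chi,\ \mathsf F^{\ell-1}\mathbf 1_B(x)>\theta_{\ell-1}\}.$$
Let $B'=S_0$, which is a subset of $B$. We claim that, for $\ell\ge1$,
$$\mathsf F^\ell\mathbf 1_B\le\theta_{\ell-1}+\mathsf F^\ell\mathbf 1_{B'}\quad\text{on }S_\ell .$$
It suffices to show $\mathsf F^{\ell-1}\mathbf 1_B\le\theta_{\ell-1}+\mathsf F^{\ell-1}\mathbf 1_{B'}$ within distance $\chi$ of $S_\ell$. Outside $S_{\ell-1}$ this holds by definition. On $S_{\ell-1}$ it holds by induction, or directly if $\ell=1$.

Consequently $\mathsf F^\ell\mathbf 1_{B'}>\delta/(\ell(\ell+1))$ on $S_\ell$. For small $c_2$ we have $|S_\ell|\le(2\chi)^{\chi\tau}\le2^{c_1g}$, so Lemma 4 gives
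$$|S_\ell|\le C\,0.996^\ell\,\big(\ell(\ell+1)/\delta\big)^\nu\,|B'|. \tag{8}$$
The case $\ell=\tau$ yields the lower bound on $|B'|$.

By (8), there is an integer $1\le\ell_1\le C\log(1/\delta)$ with $\chi\sum_{\ell\ge\ell_1}|S_\ell|\le|B'|$. If $\tau<\ell_1$, take $Y=\{e\}$. Otherwise, let $Y$ be the union of the sets $S_\ell$ with $\ell\ge\ell_1$, together with a shortest path from each edge of such an $S_\ell$, $\ell<\tau$, to $S_{\ell+1}$. Then $Y$ is connected and $|Y|\le|B'|$. Every edge of $S_0$ is within distance $\chi\ell_1$ of $Y$. □

### E. Proof of Theorem 6

If $\eta N<1$, there are no errors, and one sweep suffices by Appendix B. So assume $N\ge1/\eta$. The constants $C_0,\dots,C_3\geq1$ below depend only on $\chi$. We put $\epsilon=1/(3C_0C_1)$, then choose $\eta$ small, and finally choose $c$ small.

Let $\operatorname{err}(U)$ be the number of errors incident to an edge set $U$. Let the *weight* $w_T(U)$ be the number of pairs $(e,t)$ such that $e\in U$, $0\le t\le T$, and $e$ is active in sweep $t$. We prove by induction on $T\le N$ that
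$$w_T(U)\le\epsilon N\quad\text{for all connected }U\text{ with }|U|\le N. \tag{9}$$
For $T=0$ this holds if $\chi\eta\le\epsilon$. Assume (9) for $T-1$, and write $w=w_T$.

*Step 1: a rough bound.* Cutting a tour of a spanning tree into pieces covers any connected $U$ by at most $1+2|U|/N$ connected sets of size at most $N$. Hence
$$w_{T-1}(U)\le\epsilon(N+2|U|),\qquad \operatorname{err}(U)\le\eta(N+2|U|).$$
By (P), a node with positive deficit is an endpoint of an edge that has already been active. Tracing back through the rounds, an edge active in sweep $T$ is within distance $\chi$ of an edge active in an earlier sweep. Applying the bound on $w_{T-1}$ to the $\chi$-neighborhood of $U$ gives
$$w(U)\le C_0\epsilon(N+|U|)\quad\text{for all connected }U. \tag{10}$$

*Step 2: clusters.* Mark an edge if one of its endpoints has positive deficit at some moment up to the end of sweep $T$. A *cluster* is a connected component of the marked edges. All active edges are marked. Each cluster $K$ has three properties.

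(i) $|K|\le2\chi w(K)$ and $|K|\le N$.

(ii) The total gain on $K$ in sweeps $0,\dots,T$ is at most $(\chi+1)\operatorname{err}(K)$.

(iii) If $K$ has no active edge in a sweep $t\le T$, then its nodes have zero deficit from that sweep through sweep $T$. In particular, if $K$ has an edge active in sweep $s$, then $w(K)\ge s+1$.

The first part of (i) holds because each node with positive deficit lies on an active edge. The second part follows from (10), as we shall take $C_1\ge2\chi$.

For (ii), the total deficit of the nodes of $K$ starts at $\operatorname{err}(K)$. It drops by the gain at each update in $K$, and no other update changes it. Sweep $0$ contributes at most $\chi\operatorname{err}(K)$.

Property (iii) is clear for $t=0$. For $t\geq1$, property (P) shows that the nodes of $K$ with positive deficit stay the same during the sweep. Every update at such a node has $r_im_{ij}>0$. So every check adjacent to a negative variable of $K$ has positive deficit. At a check of $K$ with positive deficit, the unique minimizer is the indicator of its negative neighbors, and this word is even and nonzero.

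Thus, if any deficit is present, the negative variables of $K$ support a nonzero codeword of weight at most $N$. By the tree bound [15], the minimum distance is $2^{\Omega(g)}$, which exceeds $N$ for small $c$. This proves (iii).

*Step 3: attaching clusters.* Put $\delta_s=z_0/(8s^2)$, so that $\sum_{s\ge1}\delta_s<z_0/4$. For a family $\mathcal K$ of clusters, define $f_s^{\mathcal K}$ like $f_s$, using only the gains in $\mathcal K$.

Suppose that $\mathsf F^\tau f_s^{\mathcal K}(e)>\delta_s$, where $1\le s\le T$ and $\tau\le c_2g$. We claim that some connected set $V\ni e$ contains clusters from $\mathcal K$ whose total weight $W$ satisfies
$$W\ge\delta_s^\nu\,1.003^\tau/C,\qquad |V|\le C_1W. \tag{11}$$

Apply Lemma 5 with $B$ the support of $f_s^{\mathcal K}$. For each edge of $B'$, choose an edge of $\mathcal K$ within distance $\chi$ that is active in sweep $s-1$ or $s$. Let $K_1,\dots,K_q$ be the distinct clusters containing the chosen edges, and let $W$ be their total weight. Then $|B'|\le CW$, and $qs\le W$ by (iii).

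Each $K_a$ can be joined to $Y$ by a path of length at most $\chi+C\log(1/\delta_s)\le Cs$. Let $V$ consist of $Y$, these $q$ paths, and the $q$ clusters. With (i), this proves (11).

*Step 4: old gains.* For such a set $V$, (10) gives $W\le C_0\epsilon(N+C_1W)$, so $W\le N$. Choose $\tau_0=\lceil C_2\log N\rceil$ so that the lower bound in (11) exceeds $N$ for $\tau=\tau_0$ and all $s\le N$. For small $c$ we have $\tau_0\le c_2g$. Taking $\mathcal K$ to be all clusters, we conclude that $\mathsf F^{\tau_0}f_s\le\delta_s$ everywhere. By monotonicity,
$$\mathsf F^\tau f_s\le\delta_s\qquad(\tau\ge\tau_0,\ 1\le s\le T). \tag{12}$$

*Step 5: closing the induction.* Let $U_0$ be connected with $|U_0|\le N$. Write $\bar w(U)$ for the total weight of the clusters contained in $U$. Choose a maximal connected set $U\supseteq U_0$ subject to
$$|U|\le N+C_1\bar w(U).$$
By (10), $|U|\le2N$. By (i) and maximality, every cluster that meets $U$ lies in $U$. Let $f_s^{\rm in}$ and $f_s^{\rm out}$ correspond to the clusters inside and outside $U$, so that $f_s\le f_s^{\rm in}+f_s^{\rm out}$.

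For $e\in U$ and $\tau<\tau_0$ we have $\mathsf F^\tau f_s^{\rm out}(e)\le\delta_s$. Otherwise, adding the set $V$ of Step 3 to $U$ would contradict maximality.

Now let $e\in U$ be active in sweep $t$, where $1\le t\le T$. Lemma 3 and (12) give
$$\frac{z_0}2\le h^t(e)<\frac{z_0}4+\sum_{0\le\tau<\min(\tau_0,t)}\mathsf F^\tau f^{\rm in}_{t-\tau}(e).$$
Hence $\mathsf F^\tau f^{\rm in}_{t-\tau}(e)>\delta_{\tau+1}$ for some $\tau$ in this range. Since $|U|\le2N\le2^{c_1g}$, Lemma 4 bounds the number of such edges for each $t$ and $\tau$. Using (ii), we get
$$w(U)\le\chi\operatorname{err}(U)+C\sum_{\tau\ge0}0.996^\tau\delta_{\tau+1}^{-\nu}\sum_{s=1}^T\|f_s^{\rm in}\|_1\le C_3\operatorname{err}(U)\le5C_3\eta N.$$
For $\eta\le\epsilon/(5C_3)$, this proves (9) for $T$.

*Step 6: success.* Take $T=N$. By (i) and (9), every cluster has weight at most $\epsilon N$. By (iii), all deficits are zero after sweep $N$, and $f_s=0$ for $\epsilon N<s\le N$. For small $\eta$ we have $(1-\epsilon)N\ge\tau_0$. Lemma 3 and (12) therefore give $h^N<z_0/4$. So all reliabilities in sweep $N$ are positive, and hence all $r_i>0$. □

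### F. Proof of Corollary 7

Part (a) is Theorem 6 with $N=\lfloor2^{cg}\rfloor$.

For (b), encoding a connected set by a tour shows that there are at most $\chi n(2\chi)^{2N}$ connected sets of at most $N$ edges. Each meets at most $N$ variables, so it meets more than $\eta N$ errors with probability at most $2^Np^{\eta N}$. Take $p_0=(16\chi^2)^{-1/\eta}$ and apply the union bound. □

### G. Proof of Lemma 9

Call $r_i$ the *value* of variable $i$. At a check of weight two, $m_{ij}$ is the sum of the two entries; call this the value of the check. Suppose that the variables of a ring alternate between values $P$ and $Q$ and that its checks have value $Z$. A ring pass then gives all of them the value $(P+Q+2Z)/4$. If $P=Q$, this also holds for rings of odd length.

We show by induction that, between sweeps, the state has the following form.

- In layer $\ell$, the variables have value $R_\ell$ and the ring checks have value $\bar R_\ell$.
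- A link with head in layer $\ell$ has head entry $-\beta_\ell$ and tail entries $\beta_\ell+y_\ell$.
- An absorber has entries $(-\omega-\xi,\omega,\omega)$, with the source edge listed first.
- The source variables have value $-\rho$. The checks of the two source rings have values $-\mu$ and $-\bar\rho$.

All these parameters are non-negative, $\rho>0$, the sequences $R_\ell,\bar R_\ell,y_\ell$ are non-decreasing in $\ell$, and
$$\rho+\xi\ge R_1. \tag{13}$$
Initially $R_\ell=\rho=1$ and all other parameters are zero. We follow one sweep, using (1). Primes denote the new parameters.

*Absorbers.* In step 1 the check side is $m=-\xi$. The attached source variables get the value $-\hat\xi$, where $\hat\xi=(\rho+\xi)/2\ge R_1/2$. The source entry becomes $-\omega-\hat\xi$.

In step 2 we have $m=0$. The entry becomes $\omega+R_1/2$, and the variable gets the value $R_1/2$. In step 3 we have $m=-R_1/2$, because $\hat\xi\ge R_1/2$. So all variables of layer $1$ get the value $a_1=0$, and
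$$\omega'=\omega+R_1/2,\qquad \xi'=\hat\xi-R_1/2\ge0.$$

*Links.* Throughout step 4, every tail entry stays at least $\beta_\ell$. Each tail therefore meets $m=y_\ell$, and the variables of layer $\ell+1$ get the value
$$a_{\ell+1}=(y_\ell+R_{\ell+1})/2.$$
The sequence $a_\ell$ is non-decreasing. In step 5, a head of value $a_\ell$ meets $m=a_{\ell+1}$. Thus
$$y_\ell'=(a_\ell+a_{\ell+1})/2,\qquad\beta_\ell'=\beta_\ell+(a_{\ell+1}-a_\ell)/2\ge0.$$

*Rings.* With the convention $y'_L=a_L$, steps 6 and 7 give
$$R'_\ell=\bar R'_\ell=\frac{a_\ell+y'_\ell+2\bar R_\ell}4,\qquad
\mu'=\frac{\rho+\hat\xi+2\mu}4,\qquad\rho'=\bar\rho'=\frac{\mu'+\bar\rho}2. \tag{14}$$
This restores everything except (13).

*The inequality (13).* From the end of the first sweep on, all $R_\ell$ and $y_\ell$ are at most $1/2$. The first sweep ends with $R_1=1/16$. In later sweeps, (14) gives $R_1'\le1/16+R_1/2$. So $R_1'\le1/8$ in every sweep.

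Put $\alpha_0=2\omega'$, $\alpha_\ell=\beta'_\ell+y'_\ell$ for $1\le \ell<L$, and $\beta'_L=0$. Summing $r_i+\sum_ju_{ij}=1$ over layer $\ell$ gives
$$2R'_\ell+\alpha_{\ell-1}-\beta'_\ell/2=1.$$
Hence $\alpha_{L-1}\le1$ and $\alpha_{\ell-1}\le1+\alpha_\ell/2$ for $\ell<L$. It follows that $\alpha_0\le2$, that is, $\omega'\le1$.

The corresponding sum over the source gives
$$4\rho'+2\mu'+\xi'=2-\omega'\ge1.$$
Since $\mu'\le2\rho'$ by (14), we obtain $\rho'+\xi'\ge1/8\ge R'_1$. This completes the induction.

*Conclusion.* A source value is only ever averaged with non-positive numbers, so it stays negative. After each sweep,
$$D=-(16\rho+8\mu+4\xi)=-4(2-\omega)\le-4.$$
As $D$ never decreases, $D\le-4$ at all times.

Finally, the sum of $R_1$ over all sweeps is at most $2$, because $\omega\le1$. So $R_1\to0$. By (14), $R'_\ell\ge R_{\ell+1}/16$ for $\ell<L$, so every $R_\ell\to0$. The intermediate values $a_\ell,y'_\ell\le4R'_\ell$ tend to zero as well. □

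### H. Proof of Theorem 10

*The base graph.* Let $G_0$ have $m_0\geq2$ checks. Choose even numbers
$$4=n_1\le\dots\le n_{L-1}=2m_0,\qquad n_{\ell+1}\le2n_\ell,$$
whose sum $n^*$ satisfies $(d+2)n_0+16\le n^*=O(n_0)$. For each $\ell<L-1$, make one group a singleton and give the other groups size at most $7$.

Layer $L$ has a ring of $d$ copies of each variable of $G_0$, one copy for each incident check. Its groups are the checks of $G_0$. The code of this cascade contains the $d$-fold repetition of the code of $G_0$, padded with zeros. This gives (a) for $g\le4$, and Lemma 9 gives (c).

For (b), recall the *fundamental cone*. It consists of the vectors $x\ge0$ such that, at each check, every coordinate is at most the sum of the others. The zero word is the unique LP optimum if and only if $\langle\lambda,x\rangle>0$ for all nonzero $x$ in this cone [2].

Take such an $x$. The checks of weight two force a common value $x_0$ on layers $1,\dots,L-1$, and a common value $x_i$ on the ring of variable $i$ of $G_0$. The source has a common value, which is at most $2x_0$ because of the absorbers.

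The nonzero vector $(x_i+x_0)_i$ lies in the cone of $G_0$. Indeed, each check of $G_0$ has degree at least $3$, so
$$x_i+x_0\le2x_0+\sum_{i'\ne i}x_{i'}\le\sum_{i'\ne i}(x_{i'}+x_0).$$
Given at most $t$ errors, put $\varepsilon_i=-1$ if ring $i$ contains an error and $\varepsilon_i=1$ otherwise. Then
$$\langle\lambda,x\rangle\ge(n^*-2t-16)x_0+d\sum_i\varepsilon_ix_i\ge d\sum_i\varepsilon_i(x_i+x_0)>0.$$

*Large girth.* We use Margulis's construction [12]. The matrices $A=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $A^{\mathsf T}$ freely generate a free group. So do the matrices $s_a=A^aA^{\mathsf T}A^{-a}$, $1\le a\le\chi$, where $\chi$ is the depth.

For a prime $q$, form a cover with nodes $(v,\sigma)$, where $\sigma\in\mathrm{PSL}_2(\mathbb F_q)$. An edge $(i,j)$ in round $a$ lifts to the edges from $(i,\sigma)$ to $(j,\sigma s_a)$, all placed in round $a$.

Adjacent edges lie in different rounds. A cycle of length less than $g$ would therefore give a nonempty reduced word of that length in the $s_a$ that equals $\pm I$ modulo $q$. Choose $q=2^{\Theta(g)}$ so that all such words have integer entries of absolute value less than $q/2$. The word would then equal $\pm I$ over the integers, which is impossible in a free group. So the cover has girth at least $g$, and its degree is $M=2^{O(g)}$.

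Codewords lift to the cover, which gives (a). With the lifted error pattern, the decoder on the cover copies the decoder on the base graph, which gives (c).

For (b), summing a nonzero cone vector over the fibers gives a nonzero cone vector of the base graph. Any $t$ coordinates of the cover lie in at most $t$ fibers. By (b) for the base graph, they carry less than half of the total mass. □

### I. Proof of Theorem 11

Take a cascade in which every layer is a ring of four variables and the groups have sizes $1$ and $3$. Its depth is $11$. Form the cover of Appendix H, of girth at least $g$ and degree $M=2^{\Theta(g)}$. The choice of $M$ does not depend on $L$, so we may take $L=M$. Let $g\to\infty$.

We first show that, for large $g$, the checks of weight two connect all $4M^2$ layer variables of the cover. They connect the layer variables of the base graph. It therefore suffices that the words read along closed walks in this subgraph generate $\mathrm{PSL}_2(\mathbb F_q)$.

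Non-backtracking walks give reduced words. Hence the walks around the first two rings, from a common base point, give two fixed integer matrices that generate a free group of rank two. For large $q$, the image of this group has more than $60$ elements and is not metabelian. By Dickson's theorem, for prime $q\geq7$ every proper subgroup of $\mathrm{PSL}_2(\mathbb F_q)$ with more than $60$ elements is metabelian [13, Sec. 3.3]. So the image is the whole group.

A nonzero cone vector thus has a common value $x_0>0$ on the layer variables, and values at most $2x_0$ on the $8M$ source variables. If fewer than $M^2$ layer variables are in error, its cost exceeds $(2M^2-16M)x_0>0$. Therefore LP decoding fails with probability at most $2^{4M^2}p^{M^2}$.

By Lemma 9, the midpoint decoder fails forever when exactly the source variables are in error. This event has probability $p^{8M}(1-p)^{4M^2}$.

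Now take $2^{M^2}$ disjoint copies of the cover, and fix $0<p<1/32$. LP decoding fails on some copy with probability at most $(32p)^{M^2}\to0$. The expected number of copies in which exactly the source is in error is
$$p^{8M}\big(2(1-p)^4\big)^{M^2}\to\infty.$$
The copies are independent, so such a copy exists with probability tending to $1$.

Let $n'$ be the total length so far. To obtain positive rate, add a disjoint $(3,6)$-regular Tanner graph of logarithmic girth and of length between $n'$ and $(n')^2$, as constructed in [14, App. C]. By Corollary 7, LP decoding succeeds on it with probability tending to $1$ for all small $p$. The resulting code has rate at least $1/4$, girth at least $g$, and $\log\log n=O(\log M)=O(g)$. □
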